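# Worst-Intersection Robustness with Low-Order Interactions: Tight Sample Complexity and the Limits of Dimension-wise DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Data with $K$ grouping dimensions of $G$ groups each has $G^K$ intersections. Dimension-wise DRO avoids this explosion by controlling only single-dimension groups. We determine what a guarantee for the worst intersection costs when losses lie in $[0,1]$, the error $\varepsilon$ is small, and each model's risk is a sum of terms involving at most $d$ dimensions. Let $D_d=\sum_{j\le d}\binom Kj(G-1)^j$. For all $G\ge2$ and $2\le d\le K$, under the best sampling design fixed in advance, choosing between two models takes $\Theta(D_dK\log G/\varepsilon^2)$ samples, with universal constants. This many samples also suffice to estimate the risk of every intersection.

For uniform sampling, fixed $G$, fixed even $d$ and large $K$, we also find the cost of the weaker guarantee $\alpha\,\mathrm{OPT}+\varepsilon$ for two models. It has a sharp threshold at $\alpha=D_{d/2}$. A constant fraction above the threshold, the cost is $\Theta(K^{d/2}/\varepsilon)$, and the dimension-wise rule attains it up to a factor $\log K$. A constant fraction or more below it, the cost is $\Theta(K^{d+1}/(\varepsilon(\alpha-1+\varepsilon)))$. Finally, for $\alpha=1$, fixed $G$, fixed $d\ge2$ and large $K$, adaptive sampling saves at most a factor $O(\log K)$.

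## 1 Introduction

Multimodal datasets are often annotated along several dimensions, such as imaging modality, anatomical region and task. A model can be accurate on each single-dimension group and still fail on an intersection of them (Kearns et al., 2018; Molina & Loiseau, 2022). Group DRO (Sagawa et al., 2020) can treat every intersection as a group, but its sample complexity grows at least linearly with the number of unrelated groups (Haghtalab et al., 2022; Soma et al., 2022).

Dimension-wise DRO (Anonymous, 2026) instead aggregates one robust risk per dimension. Its generalization bound is stated for single-dimension groups, and its statistical term is logarithmic in $K$. Its experiments, however, report the worst group of the Cartesian product. One might hope to extend the bound to intersections when the dimensions interact only weakly. We ask how far any such extension can go.

Two lines of work bear on this question. The first concerns **recovery**. Van Doornmalen et al. (2026) show that learning a bounded degree-$d$ polynomial on $\{\pm1\}^K$ in sup norm takes order $K^{d+1}$ noisy queries, even adaptively. Maiti et al. (2026) characterize the non-adaptive cost of finding a near-maximizer of a linear function on any action set.

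The second concerns **the maximum value alone**, which is all that a comparison of models requires. This can be much cheaper than recovery. On the Euclidean ball it saves a factor of the dimension (Maiti et al., 2026). For additive functions on the cube with Gaussian noise, it saves a factor $\log K$: Meisami (2026), building on Cai & Low (2011), proves the rate $K^2/(\varepsilon^2\log K)$. Recovery lower bounds therefore do not settle our question, and we know of no matching bounds for the maximum value in the presence of interactions.

We use three constructions. **First**, we hide one bad intersection in a Gaussian background, which defeats every fixed design. **Second**, we use a squared kernel as a nonnegative risk, which gives lower bounds up to the sharp approximation threshold. **Third**, we hide a row of nearly binary coefficients among nearly Gaussian rows, which defeats adaptive sampling. For small $\varepsilon$, our contributions are:

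- A tight sample complexity for non-adaptive sampling, for all $G\ge2$ and $2\le d\le K$ (Theorem 3.1). It ranges from $K^3G^2\log G/\varepsilon^2$ for pairwise interactions to $G^KK\log G/\varepsilon^2$ for the unstructured Cartesian product.
- The tradeoff between samples and approximation factor under uniform sampling, for fixed $G$, fixed even $d$ and large $K$ (Theorem 3.2). Improving the factor of the dimension-wise rule by any constant fraction multiplies the optimal sample size by order $K$ or more.
- An adaptive lower bound that is tight up to $O(\log K)$ for fixed $G$, fixed $d\ge2$ and large $K$ (Theorem 3.3).

## 2 Preliminaries

### 2.1 Worst-Intersection Risk

A *cell* is an intersection $c\in[G]^K$. Expectations and $L^p$ norms over cells refer to the uniform distribution. A sample from cell $c$ reveals the loss $\ell_h\in[0,1]$ of each model $h$ in a finite class $\mathcal H$. Each sample is drawn afresh from its cell's distribution. Write $r_h(c)=\mathbb E[\ell_h\mid c]$ and
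$$\bar R(h)=\mathbb E\,r_h,\qquad R_{\rm dim}(h)=\max_{k,g}\mathbb E[r_h\mid c_k=g],\qquad R^*(h)=\max_c r_h(c).$$
Then $\bar R\le R_{\rm dim}\le R^*$. The *dimension-wise rule* minimizes the empirical $R_{\rm dim}$, the quantity that Dimension-wise DRO smooths and aims to control.

Let $V_d$ be the span of the functions that depend on at most $d$ coordinates. A problem has *order $d$* if every $r_h$ lies in $V_d$. Put $\mathrm{OPT}=\min_hR^*(h)$. A learner is *$(\alpha,\varepsilon)$-accurate* if, on every problem of order $d$, its output satisfies
$$R^*(\hat h)\le\alpha\,\mathrm{OPT}+\varepsilon$$
with probability at least $2/3$.

We consider three ways to collect $n$ samples.

- *Uniform sampling:* cells are i.i.d. uniform, so the dimensions are balanced and independent.
- *Fixed design:* the list of cells has any distribution, chosen before any loss is seen. This includes i.i.d. data from any population.
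- *Adaptive sampling:* each cell may depend on earlier losses.

### 2.2 The Interaction Kernel

For cells $s,c$ and $S\subseteq[K]$, put
$$u_k(s,c)=G\,\mathbf 1\{s_k=c_k\}-1,\qquad u_S=\prod_{k\in S}u_k,\qquad \mathcal K_d=\sum_{|S|\le d}u_S.$$
Independence of the coordinates gives
$$\mathbb E_c\,u_S(s,c)\,u_T(s',c)=\mathbf 1\{S=T\}\,u_S(s,s').\tag{1}$$
The function $\mathcal K_d$ is the reproducing kernel of $V_d$: for $f\in V_d$ we have $\mathbb E_c f(c)\mathcal K_d(s,c)=f(s)$. Also $\mathcal K_d(s,s)=\dim V_d=D_d$.

Write $D=D_d$ and $L=K\log G$, with natural logarithms. Let $v_c\in\mathbb R^D$ list the values at $c$ of an orthonormal basis of $V_d$, divided by $\sqrt D$. Then
$$\langle v_s,v_c\rangle=\mathcal K_d(s,c)/D,\qquad \|v_c\|=1,\qquad \mathbb E\,v_cv_c^\top=I/D.$$

## 3 Method

### 3.1 Estimating Every Cell

Under uniform sampling, $\ell_h\mathcal K_d(s,c)$ is an unbiased estimate of $r_h(s)$. We split the data into $O(L+\log|\mathcal H|)$ blocks and let $\hat r_h(s)$ be the median of the block means. Set $\hat R(h)=\max_s\hat r_h(s)$. This estimator enumerates all cells, and our claims concern samples only.

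### 3.2 From Model Choice to Testing

Consider one unknown model with Bernoulli losses and a second model with constant loss $t$. A $(1,\varepsilon)$-accurate learner solves the *threshold test* for the first model:
$$R^*\le t-3\varepsilon\ \ (\text{low})\qquad\text{versus}\qquad R^*\ge t+3\varepsilon\ \ (\text{high}).$$
So does an estimator of $R^*$ with error $\varepsilon$.

So does an $\varepsilon$-optimal learner for the linear loss $\theta\ell+(1-\theta)t$ with $\theta\in[0,1]$, since the wrong half of the interval has excess risk at least $3\varepsilon/2$. The lower bounds of Theorems 3.1 and 3.3 are proved for this test, so they also hold for a smooth convex problem with one parameter.

### 3.3 Theoretical Guarantees

**Is comparing two models cheaper than estimating every cell?** With interactions and a fixed design, it is not.

**Theorem 3.1 (Exact rate).** *There are universal constants $c,C,\varepsilon_0>0$ such that the following hold for all $G\ge2$, $2\le d\le K$ and $0<\varepsilon\le\varepsilon_0$.*

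*(a) Under any fixed design, a $(1,\varepsilon)$-accurate learner for two models needs at least $cD_dK\log G/\varepsilon^2$ samples. So does an estimator of one model's $R^*$ with error $\varepsilon$ and success probability $2/3$.*

*(b) With $CD_d(K\log G+\log|\mathcal H|)/\varepsilon^2$ uniform samples, all values $r_h(s)$ of an order-$d$ problem are estimated within $\varepsilon/2$ with probability at least $2/3$. Hence minimizing $\hat R$ is $(1,\varepsilon)$-accurate.*

For comparison, $O(G\log(KG)/\varepsilon^2)$ uniform samples suffice to estimate $R_{\rm dim}$. The conditions of the theorem matter. In the Gaussian model, order $d=1$ permits a logarithmic saving (Meisami, 2026). At $d=K$, adaptive sampling needs only $O(G^K/\varepsilon^2)$ samples (Even-Dar et al., 2002).

**How far can the dimension-wise approximation be improved?** Nonnegativity of the risk gives a nontrivial factor cheaply. The next theorem identifies this factor and prices every smaller one, outside a narrow window.

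**Theorem 3.2 (Approximation threshold).** *Fix $G\ge2$, an even $d\ge2$ and $\eta\in(0,1)$, and put*
$$A=D_{d/2}=(1+o(1))\frac{(K(G-1))^{d/2}}{(d/2)!}.$$
*Let $n(\alpha,\varepsilon)$ be the least number of uniform samples of an $(\alpha,\varepsilon)$-accurate learner for two models. For $K\ge K_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$n(\alpha,\varepsilon)\asymp\begin{cases}\dfrac{K^{d+1}}{\varepsilon(\alpha-1+\varepsilon)},&1\le\alpha\le(1-\eta)A,\\[2ex]\dfrac{K^{d/2}}{\varepsilon},&\alpha\ge(1+\eta)A.\end{cases}$$
*In the second range, empirical risk minimization attains the rate, and the dimension-wise rule succeeds with $O(K^{d/2}\log K/\varepsilon)$ samples. All constants, including $K_0$ and $\varepsilon_0$, depend only on $G,d,\eta$.*

For example, take binary dimensions with pairwise interactions. The factor $1.01K$ costs $\Theta(K/\varepsilon)$ samples, the factor $0.99K$ costs $\Theta(K^2/\varepsilon)$, and the factor $2$ costs $\Theta(K^3/\varepsilon)$. No choice of regularizer, aggregation rule or dimension selection changes these lower bounds.

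**Can adaptive sampling help?** At bounded order and group count, it can help by at most one logarithm.

**Theorem 3.3 (Adaptive sampling).** *For every $d\ge2$ there are $c_d,K_d>0$ such that the following holds. For $G\ge2$, $K\ge K_d$ and $0<\varepsilon\le1/480$, every adaptive $(1,\varepsilon)$-accurate learner for two models needs at least*
$$c_d\,\frac{K^{d+1}}{\varepsilon^2\log K}$$
*samples. The same bound holds for estimating one model's $R^*$ within $\varepsilon$ with probability $2/3$.*

For fixed $G$ and $d$, Theorem 3.1(b) gives the upper bound $O(K^{d+1}/\varepsilon^2)$. Appendix A proves all three theorems.

## 4 Conclusion

Low-order interactions reduce the cost of worst-intersection robustness from exponential to polynomial in $K$, but the logarithmic cost of dimension-wise guarantees does not carry over. In the setting of Theorem 3.2, the dimension-wise rule already achieves the best factor available at its sample size, as does empirical risk minimization. We leave open whether the factor $\log K$ in Theorem 3.3 can be removed, and how the adaptive rate depends on $G$.

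## A Theoretical Analysis

Section A.1 collects four tools. Sections A.2, A.3 and A.4 prove Theorems 3.1, 3.2 and 3.3 respectively.

### A.1 Tools

**Lemma A.1 (Hypercontractivity).** *For $f\in V_d$ and $p\ge2$,*
$$\|f\|_p\le\Big(\frac{p(G-1)}{\log G}\Big)^{d/2}\|f\|_2.$$

*Proof.* The noise operator with parameter $\rho$ on uniform $[G]^K$ is a contraction from $L^2$ to $L^p$ for
$$\rho^2=\frac{\sinh(u/p)}{\sinh(u(1-1/p))},\qquad u=\log(G-1),$$
read as $1/(p-1)$ when $G=2$ (Wolff, 2007; O'Donnell, 2014, Chapter 10). Hence $\|f\|_p\le\rho^{-d}\|f\|_2$.

For $G\ge3$, we have $\rho^{-2}\le p\sinh(u)/u$, with $\sinh u\le(G-1)/2$ and $u\ge\frac12\log G$. For $G=2$, use $p-1\le p/\log2$. ∎

The next inequality is where $d\ge2$ enters. Its constant does not depend on $K$, $G$ or $d$.

**Lemma A.2 (Uniform exponential integrability).** *If $2\le d\le K$, then every unit vector $w\in\mathbb R^D$ satisfies*
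$$\mathbb E_s\exp\big(L|\langle w,v_s\rangle|/33\big)\le2.$$

*Proof.* Put $F(s)=\langle w,v_s\rangle$. Then $F\in V_d$, $|F|\le1$ and $\mathbb EF^2=1/D$. Since $D\ge(K(G-1)/d)^d$, Lemma A.1 gives
$$\|F\|_p\le(pd/L)^{d/2}\qquad(p\ge2).$$
Let $p\ge2$ and $p_0=L/(2d)$.

If $p\le p_0$, then $\|F\|_p\le d\,2^{1-d/2}\,p/L\le3p/L$.

If $p>p_0$, then $\mathbb E|F|^p\le2^{-L/4}$. Indeed, when $p_0\ge2$, we have $\mathbb E|F|^p\le\mathbb E|F|^{p_0}\le2^{-dp_0/2}=2^{-L/4}$. When $p_0<2$, we have $d>L/4$ and $\mathbb E|F|^p\le1/D\le2^{-d}$. Thus $\|F\|_p\le2^{-L/(4p)}\le3p/L$ in this case too.

Using $\|F\|_1\le\|F\|_2$, we get $\|F\|_p\le6p/L$ for all integers $p\ge1$. Since $p!\ge(p/e)^p$, the exponential moment is at most $\sum_{p\ge0}(6e/33)^p\le2$. ∎

Two further lemmas let us prove lower bounds for bounded losses by working with Gaussian observations.

**Lemma A.3 (Bernoulli losses from Gaussian draws).** *There are a universal $\lambda>0$ and a procedure with the following property. Given i.i.d. $\mathcal N(p,1)$ draws with unknown $p\in[1/4,3/4]$, it outputs a Bernoulli$(p)$ variable after $N$ draws, where $\mathbb Ee^{\lambda N}\le2$. In particular $\mathbb EN\le1/\lambda$.*

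*Proof.* Let $f:J\to(0,1)$ be real analytic on a closed interval $J\subset(0,1)$. Nacu & Peres (2005, Theorem 2 and Proposition 21) simulate an $f(q)$-coin from $q$-coins, and the number of tosses has exponential tails uniformly over $q\in J$. The sign of a draw is a $\Phi(p)$-coin, where $\Phi$ is the normal distribution function. Apply their result to $f=\Phi^{-1}$ on $[\Phi(1/4),\Phi(3/4)]$. ∎

**Lemma A.4 (Capped Gaussian queries).** *Suppose a procedure adaptively chooses vectors $a_i$ and observes fresh draws from $\mathcal N(\langle a_i,\theta\rangle,1)$. If $\sum_ia_ia_i^\top\preceq Q$ always holds for a fixed matrix $Q$, then the procedure can be simulated from one draw $Y\sim\mathcal N(Q\theta,Q)$.*

*Proof.* Let $a$ be the first query and $Q'=Q-aa^\top$. For independent $Z\sim\mathcal N(\langle a,\theta\rangle,1)$ and $Y'\sim\mathcal N(Q'\theta,Q')$, the statistic $aZ+Y'$ is sufficient for $\theta$ and has the law of $Y$. We can therefore generate $(Z,Y')$ from $Y$ without knowing $\theta$. Answer the query with $Z$ and continue with $(Y',Q')$. ∎

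### A.2 The Exact Rate

**Proof of Theorem 3.1(b).** Suppose the variance of $\ell_h\mathcal K_d(s,c)$ is at most $\sigma_h^2$ for all $s$. By Chebyshev's inequality, a block mean is within twice its standard deviation of $r_h(s)$ with probability at least $3/4$. By Hoeffding's inequality, the median of $B$ blocks fails this bound with probability at most $e^{-B/8}$.

Take $B=O(L+\log|\mathcal H|)$, $n\ge B$, and a union bound over cells and models. With probability at least $0.9$,
$$|\hat r_h(s)-r_h(s)|\le C\sigma_h\sqrt{(L+\log|\mathcal H|)/n}\qquad\text{for all }h,s.\tag{2}$$
Finally, $\sigma_h^2=\mathbb E_c\mathcal K_d(s,c)^2=D$ is a valid choice. ∎

For the lower bound we hide a spike in Gaussian noise and bound a second moment. This scheme is familiar from spiked tensors (Montanari et al., 2015) and linear sketches (Li & Woodruff, 2016). Lemma A.2 makes it tight for all $K,G,d$ at once.

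**Proof of Theorem 3.1(a).** The proof has four steps.

**Step 1: The two priors.** Let $r(c)=\frac12+\langle\theta,v_c\rangle$. Put $\tau=\varepsilon/(5\sqrt L)$, and take independent $g\sim\mathcal N(0,I_D)$ and a uniform cell $s$. The priors are
$$\mathsf H_0:\ \theta=\tau g,\qquad\qquad \mathsf H_1:\ \theta=\tau g+8\varepsilon v_s.$$
A union bound gives $\max_c|\langle\tau g,v_c\rangle|\le\varepsilon$ except with probability $2e^{-11L}$. On this event, $R^*\le\frac12+\varepsilon$ under $\mathsf H_0$ and $R^*\ge\frac12+7\varepsilon$ under $\mathsf H_1$. If $\varepsilon\le1/36$, all risks also lie in $[1/4,3/4]$. A threshold test with $t=\frac12+4\varepsilon$ thus distinguishes the priors.

**Step 2: Reduction to one Gaussian vector.** Condition on the design $c_1,\dots,c_n$ and put
$$Q_0=\sum_iv_{c_i}v_{c_i}^\top+LI,\qquad Q=(10/\lambda)Q_0.$$
Simulate loss $i$ by Lemma A.3, using $N_i$ Gaussian draws at $c_i$. Abort if the accumulated matrix $\sum_iN_iv_{c_i}v_{c_i}^\top$ is about to violate the bound $\preceq Q$.

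We claim that aborting is rare when $r$ takes values in $[1/4,3/4]$. The matrices
$$P_i=L\,Q_0^{-1/2}v_{c_i}v_{c_i}^\top Q_0^{-1/2}$$
have rank one and norm at most $1$, and $\sum_iP_i\preceq LI$. Convexity of $x\mapsto\mathbb Ee^{\lambda N_ix}$ on $[0,1]$ gives $\mathbb Ee^{\lambda N_iP_i}\preceq I+P_i$, and hence $\log\mathbb Ee^{\lambda N_iP_i}\preceq P_i$.

For independent symmetric random matrices, Tropp (2012, Lemma 3.4) shows that $\mathbb E\operatorname{tr}e^{\sum X_i}\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{X_i})$. Given $r$, the $N_i$ are independent, so
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_iN_iP_i\Big)\le De^L\le e^{2L}.$$
By Markov's inequality, $\lambda\sum_iN_iP_i\preceq10LI$ except with probability $e^{-8L}$. This proves the claim.

Lemma A.4 now turns the test into a function of $Y\sim\mathcal N(Q\theta,Q)$ and auxiliary randomness. Since $L\ge2\log2$, its probabilities of answering "high" under the two priors, averaged over the design, differ by at least $0.3$.

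**Step 3: Most spikes are barely measured.** Put $\Pi=\tau^2Q(I+\tau^2Q)^{-1}$. Then $0\preceq\Pi\preceq I$ and
$$\mathbb E_s\|\Pi v_s\|^2\le\frac{\operatorname{tr}\Pi}{D}\le\frac{\tau^2\operatorname{tr}Q}{D}=\frac{2}{5\lambda}\Big(\frac{n\varepsilon^2}{DL}+\varepsilon^2\Big)=:\delta.$$
Call $s$ *typical* if $\|\Pi v_s\|\le\delta^{1/4}$. By Markov's inequality, the fraction of atypical cells is at most $\sqrt\delta$.

**Step 4: The second moment.** Under $\mathsf H_0$, the vector $Q^{-1}Y$ has law $\mathcal N(0,\tau^2I+Q^{-1})$. Under $\mathsf H_1$ and given $s$, it is shifted by $8\varepsilon v_s$. The corresponding likelihood ratios $\Lambda_s$ satisfy
$$\mathbb E_0\Lambda_s\Lambda_{s'}=\exp\big(1600L\langle\Pi v_s,v_{s'}\rangle\big).$$
Let $Z=\mathbb E_s[\Lambda_s\mathbf 1\{s\text{ typical}\}]$, so that $\mathbb E_0Z\ge1-\sqrt\delta$. Fix a typical $s$ and average over all $s'$. Lemma A.2 and Jensen's inequality give
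$$\mathbb E_0Z^2\le2^{52800\,\delta^{1/4}}$$
whenever this exponent is at most $1$. Therefore
$$\mathbb E_0|\mathbb E_s\Lambda_s-1|\le\sqrt\delta+\big(2^{52800\,\delta^{1/4}}-1+2\sqrt\delta\big)^{1/2}.$$
The right side tends to $0$ with $\delta$ and does not depend on the design. If $n\le cDL/\varepsilon^2$ and $\varepsilon\le\varepsilon_0$ for small universal $c$ and $\varepsilon_0$, this contradicts Step 2. ∎

### A.3 The Approximation Threshold

In this section constants may depend on $G,d,\eta$, and $q=d/2$. We first compare maximum and mean. The following lemma is dual to the problem of the largest atom of a $d$-wise independent distribution (Peled et al., 2011). We prove the asymptotic form that we need.

**Lemma A.5 (Maximum versus mean).** *As $K\to\infty$, every nonnegative $r\in V_d$ satisfies $\max r\le(1+o(1))A\,\mathbb Er$, uniformly in $r$.*

*Proof.* Take any sequence of such functions with mean $1$, and let $s$ be a maximizer. Average $r$ over the coordinate permutations and group relabelings that fix $s$. The result is a combination of the sums $\sum_{|S|=j}u_S(s,\cdot)$ with $j\le d$. It is therefore a polynomial $P_K$ of degree at most $d$ in
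$$z=\sum_ku_k\big/\sqrt{K(G-1)}.$$
This polynomial is nonnegative on the support of $z$ and has mean $1$. Moreover, $r(s)=P_K(\sqrt{K(G-1)})$.

The variable $z$ converges to a standard normal $Z$, together with all its moments. So $\mathbb E|P(z)|\to\mathbb E|P(Z)|$ uniformly over bounded sets of polynomials of degree at most $d$. The limit is a norm, and hence the coefficients of $P_K$ are bounded.

Every subsequential limit $P$ is nonnegative on $\mathbb R$ and satisfies $\mathbb EP(Z)=1$. It is a sum of squares of polynomials of degree at most $q$. If such a polynomial $f$ has coefficient $a$ on $z^q$, its Hermite expansion gives $\mathbb Ef(Z)^2\ge q!\,a^2$. So the coefficient of $z^d$ in $P$ is at most $1/q!$, and
$$\limsup_K\frac{r(s)}{(K(G-1))^q}\le\frac1{q!}.\qquad∎$$

The hard instances use the function
$$\varphi_s=\big(\mathcal K_q(s,\cdot)/A\big)^2.$$
It lies in $V_d$ and satisfies $0\le\varphi_s\le1$, $\varphi_s(s)=1$ and $\mathbb E\varphi_s=1/A$.

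**Lemma A.6 (Correlation of spikes).** *Let $z_1=\sum_ku_k(s,s')/(K(G-1))$. Then*
$$|\operatorname{Cov}(\varphi_s,\varphi_{s'})|\le CK^{-d}(z_1^2+1/K).$$

*Proof.* Each $u_k$ takes two values. By symmetry, $\varphi_s=\sum_{j\le d}b_j\sum_{|S|=j}u_S(s,\cdot)$, with coefficients that do not depend on $s$. By (1),
$$\operatorname{Cov}(\varphi_s,\varphi_{s'})=\sum_{j=1}^da_jz_j.$$
Here $a_j$ is the squared $L^2$ norm of the $j$th term of $\varphi_s$, and $z_j$ is the average of $u_S(s,s')/(G-1)^j$ over $|S|=j$.

Lemma A.1 gives $\sum_ja_j\le\|\mathcal K_q(s,\cdot)/A\|_4^4\le C/A^2\le CK^{-d}$. All factors $u_k/(G-1)$ lie in $[-1,1]$. Comparing sampling with and without replacement gives $|z_j-z_1^j|\le d^2/K$. This proves the required bound for the terms with $j\ge2$.

For $j=1$, write $\mathcal K_q(s,\cdot)/A=f_0+u_1f_1$, where $f_0$ and $f_1$ do not depend on $c_1$. By (1),
$$\mathbb Ef_0f_1=\mathbb Ef_1^2=O(K^{q-1}/A^2)=O(K^{-q-1}).$$
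Hence $\mathbb E[\varphi_s\mid c_1]$ varies by $O(K^{-q-1})$, and
$$a_1=K\operatorname{Var}\big(\mathbb E[\varphi_s\mid c_1]\big)=O(K^{-d-1}).$$
Since $|z_1|\le1$, the lemma follows. ∎

**Proof of Theorem 3.2.** We prove the four bounds in turn.

**Step 1: Upper bound above the threshold.** By multiplicative Chernoff bounds, with probability at least $0.9$ the empirical risk minimizer satisfies
$$\bar R(\hat h)\le(1+\eta/4)\min_h\bar R(h)+C/n.$$
For large $K$, Lemma A.5 gives $R^*\le(1+\eta/4)A\bar R$. Since $\bar R\le R^*$, we obtain $R^*(\hat h)\le(1+\eta)A\,\mathrm{OPT}+CA/n$. So $n=O(A/\varepsilon)$ suffices.

For the dimension-wise rule, take $n\ge C\log K$. With probability at least $0.99$, all $KG$ groups receive at least $n/(2G)$ samples. A union bound over groups gives the same Chernoff inequality for $R_{\rm dim}$, with $C\log K/n$ in place of $C/n$. Conclude using $\bar R\le R_{\rm dim}\le R^*$.

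**Step 2: Lower bound above the threshold.** Give one model risk $0$ and the other risk $2\varepsilon\varphi_s$, with Bernoulli losses and in unknown order. Only the first model is acceptable, whatever $\alpha$ is. If $n\le A/(100\varepsilon)$, all observed losses vanish with probability at least $0.98$. The learner then errs with probability at least $0.48$ for one of the two orders.

**Step 3: Upper bound below the threshold.** Hölder's inequality gives $\|r\|_2\le\|r\|_1^{1/3}\|r\|_4^{2/3}$. With Lemma A.1, this yields $\|r_h\|_2\le C\bar R(h)$. Consequently
$$\mathbb E\big[\ell_h^2\mathcal K_d(s,c)^2\big]\le\|r_h\|_2\,\|\mathcal K_d(s,\cdot)\|_4^2\le CD\bar R(h).$$
By (2), with probability at least $0.9$ both models satisfy
$$|\hat R(h)-R^*(h)|\le\sqrt{b\bar R(h)},\qquad b=CK^{d+1}/n.$$
Let $\hat M(h)$ be twice the empirical mean loss plus $C_1/n$. For suitable constants, with probability at least $0.9$ both models satisfy $\bar R\le\hat M\le4\bar R+C_2/n$.

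Return the minimizer of $\hat R+(b\hat M)^{1/2}$, which is an upper bound on $R^*$. Comparing with an optimal model gives
$$R^*(\hat h)\le\mathrm{OPT}+3\sqrt{b\,\mathrm{OPT}}+\sqrt{C_2b/n}.$$
Put $a=\alpha-1+\varepsilon/2$. Since $3\sqrt{b\,\mathrm{OPT}}\le a\,\mathrm{OPT}+9b/(4a)$ and $\mathrm{OPT}\le1$,
$$R^*(\hat h)\le\alpha\,\mathrm{OPT}+\frac\varepsilon2+\frac{9b}{4a}+\sqrt{C_2b/n}.$$
Take $n=C'K^{d+1}/(\varepsilon a)$. Because $a\le A=O(K^q)$, we have $n\gtrsim C'K^{q+1}/\varepsilon$. For large $C'$, each of the last two terms is at most $\varepsilon/4$, and $n$ exceeds the number of blocks in (2).

**Step 4: Lower bound below the threshold.** Put $B=4/\eta$. Assume $4B\varepsilon\le1$ and $\eta(A-1)\ge2$. Define
$$\mu=\frac{B\varepsilon}{\alpha-1+4B\varepsilon},\qquad\beta=\frac{(B+2)\varepsilon}{1-1/A},\qquad r_s=\mu+\beta(\varphi_s-1/A).$$
Then $\mu\le1/4$ and $\beta\le3B\varepsilon\le3/4$, so $r_s\le1$. Also,
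$$\alpha-1+4B\varepsilon\le(1-\eta/2)(A-1),\qquad(B+2)(1-\eta/2)\le B.$$
Together these give $\beta\le\mu A$, so $r_s\ge0$. Finally,
$$\max r_s=\mu+(B+2)\varepsilon>\alpha\mu+\varepsilon.$$
A model with risk $r_s$ is therefore unacceptable when the other model has constant risk $\mu$.

Use conditionally independent Bernoulli losses. Let $\mathbb P_0$ be the law of the data when both models have risk $\mu$. Under $\mathbb P_0$, the learner returns some model with probability at least $1/2$. Let $\mathbb P_1$ be the law when that model instead has risk $r_s$, with $s$ uniform. Then
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E_{s,s'}\Big(1+\frac{\beta^2\operatorname{Cov}(\varphi_s,\varphi_{s'})}{\mu(1-\mu)}\Big)^n.$$
If $n\le cK^{d+1}/(\varepsilon(\alpha-1+\varepsilon))$, then $n\beta^2/\mu\le CcK^{d+1}$. By Lemma A.6, the right side is at most $\mathbb E\exp(Cc(Kz_1^2+1))$.

The variable $z_1$ is an average of $K$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, this expectation tends to $1$ as $c\to0$, uniformly in $K$. For small $c$, the total variation distance is below $0.1$. The learner then returns the unacceptable model with probability at least $0.4$ for some $s$. ∎

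### A.4 Adaptive Sampling

We change one coefficient at a time, as Meisami (2026) does in the additive case. Hiding a non-Gaussian direction in a Gaussian background follows Diakonikolas et al. (2017). The gap in our maxima comes from $\mathbb E|Z|=\sqrt{2/\pi}<1$ for a standard normal $Z$, as in Grothendieck's $\pi/2$ bound.

**Lemma A.7 (Two indistinguishable laws).** *For every $\xi\in(0,0.01]$ there are symmetric laws $\mu_0,\mu_1$ on $\mathbb R$, with all moments finite, such that:*

1. *A draw from $\mu_0$ can be written as $g+e$, where $g\sim\mathcal N(0,1)$, $e$ is symmetric with all moments finite, and $\mathbb Ee^2\le\xi$.*
2. *Under $\mu_1$, the mean absolute value lies in $[0.99,1.01]$.*
3. *For $\sigma\ge1$,* $\ \mathrm{TV}\big(\mu_0*\mathcal N(0,\sigma^2),\,\mu_1*\mathcal N(0,\sigma^2)\big)\le C_\xi\exp(-c_\xi\sigma^2)$.

*Proof.* Let $\nu$ be uniform on $\{\pm1\}$. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $0<W\le1$, define the real even Schwartz function $h$ by its Fourier transform
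$$\hat h(\omega)=\big(\cos\omega-\exp(-\omega^2/2)\big)\,\chi(\omega/W).$$
The first factor vanishes to fourth order at $0$. So the functions $u\mapsto W^{-4}\hat h(Wu)$ are supported in $[-2,2]$, and each of their derivatives is bounded uniformly in $W$. Rescaling gives
$$\int h=0,\qquad\int(1+x^2)|h|\le CW^2.$$
Write $h=h^+-h^-$ and $Z_h=1+\int h^+$. Define
$$\mu_0=\frac{\mathcal N(0,1)+h^+}{Z_h},\qquad\mu_1=\frac{\nu+h^-}{Z_h}.$$

To sample $\mu_0$, draw $g$. With probability $1-1/Z_h$, replace it by an independent draw with density proportional to $h^+$. The change $e$ is symmetric and satisfies $\mathbb Ee^2\le\int(1+x^2)h^+$. Claims 1 and 2 follow for small $W$.

The Fourier transform of $\mu_1-\mu_0$ vanishes on $[-W,W]$. So convolving this measure with $\mathcal N(0,\sigma^2)$ is the same as convolving it with the function $f$ defined by
$$\hat f(\omega)=\exp(-\sigma^2\omega^2/2)\,\big(1-\chi(2\omega/W)\big).$$
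Since $\hat f$ vanishes on $[-W/2,W/2]$,
$$\|f\|_1\le C\big(\|\hat f\|_2+\|\hat f'\|_2\big)\le C_\xi\exp(-c_\xi\sigma^2).$$
This proves claim 3. ∎

**Proof of Theorem 3.3.** Our risks depend only on the indicators $\mathbf 1\{c_k=1\}$, so we regard each coordinate as a sign. The terms $o(1)$ refer to $K\to\infty$ with $d$ fixed. The proof has four steps.

**Step 1: The two priors.** Let $m=\lfloor K/2\rfloor$, and let $b$ be the largest power of two not exceeding $10^{-5}K/d$. Use $m$ coordinates for $y\in\{\pm1\}^m$, and $d-1$ further blocks for $x_1,\dots,x_{d-1}\in\{\pm1\}^b$.

Let $H_1,\dots,H_b$ be the rows of a Hadamard matrix. For $j\in[b]^{d-1}$, put
$$\phi_j(x)=\prod_{l=1}^{d-1}\frac{\langle H_{j_l},x_l\rangle}{b}.$$
There are $M=b^{d-1}=\Theta_d(K^{d-1})$ indices $j$. We have $\sum_j\phi_j(x)^2=1$ for all $x$, and for each $j$ some $x$ has $\phi_j(x)=1$.

For $\theta\in\mathbb R^{M\times m}$ and $\Delta=40\varepsilon/m$, define the order-$d$ risk
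$$r(x,y)=\tfrac12+\Delta\sum_{j,i}\theta_{ji}\phi_j(x)y_i.$$
Both its maximum minus $\frac12$ and its largest deviation from $\frac12$ equal $\Delta T(\theta)$, where
$$T(\theta)=\max_x\sum_i\Big|\sum_j\theta_{ji}\phi_j(x)\Big|.$$
Under $\mathsf H_0$, all entries are independent draws from $\mu_0$. Under $\mathsf H_1$, a uniformly chosen row $J$ is replaced by independent draws from $\mu_1$. We use Lemma A.7 with a small universal $\xi$.

**Step 2: The maxima separate.** Under $\mathsf H_0$, write $\theta=g+e$ entrywise, so that $T(\theta)\le T(g)+T(e)$.

For fixed $x$, the sum in $T(g)$ consists of $m$ independent variables distributed as $|\mathcal N(0,1)|$. By Gaussian concentration, it exceeds $0.81m$ with probability at most $\exp(-10^{-4}m/2)$. There are at most $2^{10^{-5}K}$ values of $x$. Hence $T(g)\le0.81m$ with probability $1-o(1)$.

For a fixed row $j$, the centered sum of the variables $e_{ji}^2$ has $2d$th moment $O_d(m^d)$. So $\sum_ie_{ji}^2>2\xi m$ has probability $O_d(m^{-d})$. With probability $1-o(1)$, this happens in none of the $M$ rows.

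Condition on magnitudes $|e_{ji}|$ with this property. The signs are independent and uniform, and for every $x$,
$$\sum_{j,i}e_{ji}^2\phi_j(x)^2\le2\xi m.$$
Hoeffding's inequality and a union bound over $(x,y)$ give
$$\mathbb P\big(T(e)>0.01m\big)\le2^K\exp\big(-10^{-4}m/(4\xi)\big)+o(1),$$
which is $o(1)$ for small $\xi$. Thus $T(\theta)\le0.82m$ with probability $1-o(1)$ under $\mathsf H_0$.

Under $\mathsf H_1$, the new row has $\ell_1$ norm in $[0.98m,1.1m]$ with probability $1-o(1)$. The $\ell_1$ norm of any row is at most $T$, and replacing a row increases $T$ by at most the sum of the old and new norms. Hence $0.98m\le T(\theta)\le3m$ with probability $1-o(1)$.

So, with probability $1-o(1)$, the risks lie in $[1/4,3/4]$, and the two priors give opposite answers to the threshold test with $t=\frac12+36\varepsilon$.

**Step 3: Most rows are queried lightly.** Simulate an $n$-sample test by Lemma A.3. Answer "high" if it requires more than $n'=100n/\lambda$ Gaussian draws. By Markov's inequality and Step 2,
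$$\mathbb P_0(\text{low})\ge\tfrac23-0.01-o(1),\qquad\mathbb P_1(\text{low})\le\tfrac13+o(1).\tag{3}$$
Let $E_j$ be the event that the test answers "low" and that $\sum\phi_j(x)^2\le100n'/M$, where the sum runs over all Gaussian queries. Summed over $j$, these quantities total at most $n'$. So at most $M/100$ rows exceed the cap, and
$$\frac1M\sum_j\mathbb P_0(E_j)\ge\mathbb P_0(\text{low})-0.01.\tag{4}$$

**Step 4: Replacing a row.** Fix $j$, and stop the procedure before any query that would exceed the cap for row $j$. The stopped procedure determines $E_j$. Change the entries of row $j$ from $\mu_0$ to $\mu_1$ one at a time.

Conditionally on all other entries, a query returns a known quantity plus
$$\Delta\phi_j(x)y_i\,\theta_{ji}+\mathcal N(0,1).$$
The squared coefficients of $\theta_{ji}$ sum to at most $100\Delta^2n'/M$. By Lemma A.4, the stopped procedure can be simulated from one draw of $\mathcal N(\theta_{ji},\sigma^2)$, where
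$$\sigma^2=\frac{M}{100\Delta^2n'}\asymp_d\frac{K^{d+1}}{\varepsilon^2n}.$$
Suppose $n\le c_dK^{d+1}/(\varepsilon^2\log K)$ with $c_d$ small. By Lemma A.7, each replacement changes the probability of $E_j$ by at most $K^{-2}$. Summing over the $m$ entries and using (4) gives
$$\mathbb P_1(\text{low})\ge\frac1M\sum_j\mathbb P_1(E_j\mid J=j)\ge\mathbb P_0(\text{low})-0.01-\frac1K.$$
For large $K$, this contradicts (3). ∎
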